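# Limits of Confidence Intervals for the Interquartile Mean under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Summary

The paper *Confidence Intervals for the Interquartile Mean* (Reinforcement Learning Journal, 2026), called the RLJ paper below, gives intervals with guaranteed coverage for the interquartile mean (IQM). It assumes i.i.d. samples and a known range. We ask how far this guarantee extends when each sample may depend on the past and the target is the IQM of the average conditional distribution. Without a known range, we find the best coverage a finite interval can guarantee, for every sample size. With a known range, we find the leading term of the best worst-case width when the central samples occupy a small part of that range.

## Contribution(s)

1. We prove a lower bound on the width of every interval with guaranteed coverage for adaptive samples in $[0,1]$. Suppose the central half of the $n$ samples, slightly enlarged, spans a length $w$. If $w\to0$ and $\ln(1/w)=o(n)$, a width of $2w\sqrt{\ln(1/w)/(3n)}$ is necessary in the worst case, up to a factor that tends to 1 as the enlargement shrinks. This holds at every fixed confidence level above $1/2$.
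   **Context:** Rakhlin et al. (2015) show that the empirical distribution function can be inaccurate under dependence. Our bound applies to every method, including methods that use the order of the samples.

2. We construct an interval for adaptive samples in $[0,1]$ that has guaranteed coverage for every $n$ and attains this width asymptotically.
   **Context:** The bands of Mineiro & Howard (2023) already yield valid intervals. The new feature is the optimal constant. Our lower-order terms are not optimized.

3. When no range is known, we show that the best coverage an always-finite interval can guarantee is exactly $\Pr(V_1+\dots+V_n\le n/4)$, where the $V_i$ are independent and uniform on $(0,1)$.
   **Context:** For i.i.d. samples the corresponding value is $1-(3/4)^n$ (He, 2027), which tends to 1. Ours tends to 0.

## Abstract

We study confidence intervals for the interquartile mean of the average conditional distribution of $n$ arbitrarily dependent samples. If no range is known, the best coverage that an always-finite interval can guarantee is the probability that $n$ independent uniform variables have mean at most $1/4$. For samples in $[0,1]$, we give an interval with guaranteed coverage. Its width is at most $(2+o(1))w\sqrt{\ln(1/w)/(3n)}$ when a slightly enlarged central half of the samples spans length $w$, with $w\to0$ and $\ln(1/w)=o(n)$. At confidence levels above $1/2$, no interval has this guarantee with a constant smaller than 2. The lower bound comes from one random sequence that admits two descriptions with different interquartile means.

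## 1 Introduction

The IQM is a common summary of performance in reinforcement learning (Agarwal et al., 2021). The RLJ paper bounds it by shifting the empirical cumulative distribution function (CDF), following Anderson (1969). The size of the shift comes from the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The authors note that existing martingale methods, which relax independence, do not treat the IQM. They also expect the known range to be unnecessary once there are enough samples.

Both extensions are natural. Returns collected while an agent learns are dependent, as are the scores of runs configured after inspecting earlier runs. For a bounded mean, Azuma's inequality allows such dependence with no change to Hoeffding's interval. For the IQM of i.i.d. samples, trimming makes the range irrelevant once the sample is large enough.

We show that the two extensions cannot be combined if the interval must always be finite. Under dependence, such an interval cannot guarantee coverage above $1/4$ without a known range, at any sample size. Knowing the range restores coverage. However, the ratio of the range to the interquartile range then enters the worst-case width, and we determine its effect with the exact leading constant.

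That constant depends on the trimming. An adaptive sampler can spend the samples that will be discarded on a search for a short interval where the data are misleading. It then places its remaining samples there. Only half of the samples are available for this search, because the median of the first $\lfloor n/2\rfloor+1$ samples always lies between the final sample quartiles.

**Summary of contributions (in order of presentation).** Section 4 treats an unknown range (Contribution 3). Section 5 constructs the interval for a known range (Contribution 2). Section 6 proves the matching lower bound (Contribution 1). Section 7 applies these results to the bound of the RLJ paper.

## 2 Background and Notation

**Adaptive samples.** By *adaptive samples* we mean real random variables $X_1,\dots,X_n$ together with a filtration $\mathcal A_0\subseteq\dots\subseteq\mathcal A_n$ to which they are adapted. Let $F_i$ be the conditional CDF of $X_i$ given $\mathcal A_{i-1}$, and define

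$$\bar F(x):=\frac1n\sum_{i=1}^nF_i(x),\qquad \hat F(x):=\frac1n\sum_{i=1}^n\mathbf 1\{X_i\le x\}.$$

**The parameter.** For a CDF $F$, let $Q_p(F):=\min\{x:F(x)\ge p\}$ and

$$\mathrm{IQM}(F):=2\int_{1/4}^{3/4}Q_p(F)\,dp.$$

Integration by parts shows that this agrees with Definition 1 of the RLJ paper. Our target is $\theta:=\mathrm{IQM}(\bar F)$. Like the average conditional mean in Azuma's inequality, it is random in general. For i.i.d. samples with their own filtration, it is the IQM of the common distribution.

Write $[y]:=\min\{3/4,\max\{1/4,y\}\}$. Since $Q_p(F)>x$ exactly when $p>F(x)$, every distribution on $[0,1]$ satisfies

$$\mathrm{IQM}(F)=2\int_0^1\Big(\tfrac34-[F(x)]\Big)\,dx.\tag{1}$$

For $\gamma\in(0,1/4)$, the *spread* $W_\gamma(F):=Q_{3/4+\gamma}(F)-Q_{1/4-\gamma}(F)$ is a slightly enlarged interquartile range.

**Guaranteed coverage.** An interval is a pair of measurable functions $L\le U$ of the sequence $(X_1,\dots,X_n)$. It has *guaranteed coverage* $1-\delta$ on a set if $\Pr(L\le\theta\le U)\ge1-\delta$ for all adaptive samples with values in that set.

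**Standard facts.** The first fact is the distributional transform (Rüschendorf, 2009), applied conditionally at each step.

**Property 1.** After independent randomness is added at each step of the filtration, there are adapted variables $V_i$, uniform on $(0,1)$ and independent of the past, with the following property. Almost surely, $F_i(X_i-)\le V_i$, and $\mathbf 1\{X_i\le x\}=\mathbf 1\{V_i\le F_i(x)\}$ for all $x$.

Call $Z$ *$v$-sub-Gaussian* if $\mathbb Ee^{\lambda Z}\le e^{v\lambda^2/2}$ for all real $\lambda$. A uniform variable on $[-1/2,1/2]$ is $1/12$-sub-Gaussian, because $\sinh(x)/x\le e^{x^2/6}$.

**Property 2** (Hoeffding, 1963; Azuma, 1967). A centered Bernoulli variable is $1/4$-sub-Gaussian. If each term of an adapted sum is $v_i$-sub-Gaussian given the past, for constants $v_i$, then the sum is $(\sum_iv_i)$-sub-Gaussian. In particular, $\Pr(|\hat F(x)-\bar F(x)|>t)\le2e^{-2nt^2}$ for each fixed $x$.

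## 3 Related Work

**Intervals for the IQM (independent samples).** For samples in $[0,1]$, the lower bound of the RLJ paper is $\mathrm{IQM}(G_\epsilon)$, where

$$G_\epsilon(x):=\min\{1,\hat F(x)+\epsilon\}\,\mathbf 1\{x\ge0\}\tag{2}$$

and $\epsilon=\sqrt{\ln(1/\delta)/(2n)}$. Nothing below contradicts its guarantee for i.i.d. samples.

**Existence of finite intervals (independent samples).** Bahadur & Savage (1956) rule out useful intervals for an unrestricted mean. He (2027) shows that, for a parameter with breakdown point $\alpha$, the best coverage guaranteed by a locally bounded region is $1-(1-\alpha)^n$. The IQM has $\alpha=1/4$. Theorem 1 answers this question for the IQM of adaptive samples.

**Bands under dependence (not specific to the IQM).** Rakhlin et al. (2015) show that $\hat F-\bar F$ need not converge uniformly to zero. The construction in Section 4 adapts their idea of nested thresholds. Alon et al. (2021) determine the related sequential complexities up to constant factors. Mineiro & Howard (2023) give time-uniform bands for $\bar F$, with width guarantees that depend logarithmically on its smoothness. Hultberg et al. (2026) give further bands. We know of no earlier lower bound for general IQM intervals in this setting.

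**Techniques.** The decomposition in Lemma 2 is a sequential form of Watson's (1961) centering of the empirical process on a circle. Lemma 1 is a standard PAC-Bayes argument (see Seldin et al., 2012). Lemma 3 uses a reflection with a Metropolis correction, as in overrelaxation (Creutz, 1987). The recursion in Lemma 4 is a form of posterior matching (Horstein, 1963; Shayevitz & Feder, 2011). Comparing two indistinguishable mixtures is Le Cam's classical method.

## 4 Coverage When the Range Is Unknown

Let $\kappa_n:=\Pr(V_1+\dots+V_n\le n/4)$ for independent uniform $V_i$ on $(0,1)$. The first four values are $1/4$, $1/8$, $9/128$ and $1/24$. The sub-Gaussian tail bound gives $\kappa_n\le e^{-3n/8}$, so $\kappa_n\le1/4$ for all $n$.

**Theorem 1 (Best Coverage of a Finite Interval).** Let $n\ge1$.

(a) With $M:=\max_i|X_i|$, the interval $[-M,M]$ has guaranteed coverage $\kappa_n$ on $\mathbb R$.

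(b) For every function $L:\mathbb R^n\to\mathbb R$ and every $\eta>0$, there are adaptive samples, with finitely many possible values and their own filtration, for which $\Pr(L\le\theta)\le\kappa_n+\eta$.

*Proof.* (a) Apply Property 1 to the variables $-|X_i|$. The conditional distribution of $X_i$ gives mass at most $V_i$ to $\{x:|x|>|X_i|\}$, and hence to $\{x:|x|>M\}$. So, with probability at least $\kappa_n$, the distribution $\bar F$ has mass at most $1/4$ outside $[-M,M]$. In that case $Q_p(\bar F)\in[-M,M]$ for all $p\in(1/4,3/4)$, and therefore $\theta\in[-M,M]$.

(b) Fix an integer $d\ge2$. Choose $0<a_1<a_2<\cdots$ recursively so that

$$-\frac{a_{j+1}}{2nd}<\min\big\{L(x):x\in\{-a_1,\dots,-a_j\}^n\big\}.\tag{3}$$

List the nonempty words of length at most $n$ over $\{1,\dots,d\}$ in dictionary order, with each word before its extensions. Let $\mathrm{rk}$ denote position in this list. Take independent uniform letters $B_1,\dots,B_n$ and set

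$$X_i:=-a_{\mathrm{rk}(B_1\cdots B_i)}.$$

Let $\rho:=\mathrm{rk}(B_1\cdots B_n)$. Every sample lies in $\{-a_1,\dots,-a_\rho\}$.

The first $i-1$ samples determine $B_1,\dots,B_{i-1}$. Given them, $X_i$ is uniform on the values assigned to the $d$ words $B_1\cdots B_{i-1}l$. The $d-B_i$ words with $l>B_i$ have rank greater than $\rho$. Hence

$$\bar F(-a_{\rho+1})\ge P:=\frac1n\sum_{i=1}^n\frac{d-B_i}{d}.$$

Suppose $P>1/4$. Since $ndP$ is an integer, $P\ge1/4+1/(4nd)$. Thus $Q_p(\bar F)\le-a_{\rho+1}$ on a subinterval of $(1/4,3/4)$ of length $1/(4nd)$. All other quantiles are negative, so (3) gives

$$\theta\le-\frac{a_{\rho+1}}{2nd}<L.$$

It follows that $\Pr(L\le\theta)\le\Pr(P\le1/4)$. The right side tends to $\kappa_n$ as $d\to\infty$. □

## 5 Confidence Intervals When the Range Is Known

From now on the samples lie in $[0,1]$. Any other known range can be rescaled to this one.

### 5.1 An Interval with Guaranteed Coverage

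Fix $\delta\in(0,1)$ and let $m:=\lfloor n/2\rfloor+1$. For $w\in(0,1]$, put $\ell:=\ln(e/w)$ and $b:=\ln(44\ell^2/\delta)$, and define

$$\varepsilon(w):=\frac1n\sqrt{\frac{m(\ell+b)}6}+\sqrt{\frac b{3n}},\qquad r(w):=w\,\varepsilon(w),\qquad r(0):=0.$$

The function $\varepsilon$ is nonincreasing. The logarithmic derivatives of its two terms with respect to $\ell$ are $(1+2/\ell)/(2\ell+2b)$ and $1/(\ell b)$. Both are below 1, so $r$ is nondecreasing.

**Theorem 2 (Confidence Interval for Adaptive Samples).** Let $q_1:=Q_{1/4}(\hat F)$ and $q_3:=Q_{3/4}(\hat F)$, and define

$$L:=\mathrm{IQM}(\hat F)-2\sup_{0\le s\le q_1}\Big\{r(q_3-s)-\int_s^{q_1}\big(\tfrac14-\hat F(x)\big)\,dx\Big\},$$

$$U:=\mathrm{IQM}(\hat F)+2\sup_{q_3\le t\le1}\Big\{r(t-q_1)-\int_{q_3}^t\big(\hat F(x)-\tfrac34\big)\,dx\Big\}.$$

(a) For every $n\ge1$, the interval $[L,U]$ has guaranteed coverage $1-\delta$ on $[0,1]$.

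(b) Let $w\in(0,1]$ and $\gamma\in(0,1/4)$. If $W_\gamma(\hat F)\le w$ and $\varepsilon(w)\le\gamma$, then both endpoints are within $2r(w)$ of $\mathrm{IQM}(\hat F)$.

The interval does not require a choice of $w$ or $\gamma$. Fix $\delta$ and $\gamma$, and let $w\to0$ with $\ln(1/w)=o(n)$. On samples with $W_\gamma(\hat F)\le w$, part (b) gives

$$U-L\le(1+o(1))\,\omega_n(w),\qquad\text{where}\quad\omega_n(w):=2w\sqrt{\frac{\ln(1/w)}{3n}}.\tag{4}$$

### 5.2 Proof of Theorem 2

**Main idea:** The error of the sample IQM is controlled by the integral of $|\bar F-\hat F|$ over an interval containing $[q_1,q_3]$. One point of this interval is known after $m$ samples. Only those samples pay for its unknown location.

**Lemma 1.** Let $Z$ be a jointly measurable process on a bounded interval $D$, with each $Z(x)$ being $v$-sub-Gaussian. Fix $h\in(0,|D|]$ and $\delta'\in(0,1)$. With probability at least $1-\delta'$, every interval $I\subseteq D$ with $|I|\ge h$ satisfies

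$$\frac1{|I|}\int_I|Z|\le\sqrt{2v\ln\frac{2|D|}{h\delta'}}.$$

*Proof.* Fix $\lambda>0$. By Markov's inequality, $\int_De^{\lambda|Z|}\le2|D|e^{v\lambda^2/2}/\delta'$ with probability at least $1-\delta'$. On this event, Jensen's inequality bounds each of the averages by $v\lambda/2+\lambda^{-1}\ln(2|D|/(h\delta'))$. Choose the minimizing $\lambda$, which is not random. □

**Lemma 2.** With probability at least $1-\delta$, every interval $I$ with $[q_1,q_3]\subseteq I\subseteq[0,1]$ satisfies $\int_I|\bar F-\hat F|\le r(|I|)$.

*Proof.* Let $c$ be the $\lceil m/2\rceil$-th smallest of $X_1,\dots,X_m$. At least $m/2>n/4$ samples are at most $c$, and at least $m/2$ are at least $c$. Thus $q_1\le c\le q_3$, and it suffices to treat intervals containing $c$.

Write $\langle y\rangle$ for the fractional part of $y$. For $p\in[0,1]$ and $u\in(0,1)$,

$$p-\mathbf 1\{u\le p\}=\big(\langle p-u\rangle-\tfrac12\big)+\big(u-\tfrac12\big).$$

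Property 1 therefore gives $n(\bar F-\hat F)=S+R$, where

$$S(x):=\sum_{i\le m}\big(\langle F_i(x)-V_i\rangle-\tfrac12\big),$$

$$R(x):=\sum_{i\le m}\big(V_i-\tfrac12\big)+\sum_{i>m}\big(F_i(x)-\mathbf 1\{V_i\le F_i(x)\}\big).$$

For fixed $x$, each term of $S(x)$ is uniform on $[-1/2,1/2]$ given the past. So $S(x)$ is $m/12$-sub-Gaussian. The point $c$ is known at time $m$. Hence, for fixed $y$, Property 2 shows that $R(c+y)$ is sub-Gaussian with parameter $m/12+(n-m)/4\le n/6$.

For each integer $j\ge1$, apply Lemma 1 twice, with $h=e^{-j}$ and $\delta'=\delta_j:=\delta/(2j(j+1))$:

- to $S$ on $[0,1]$;
- to $y\mapsto R(c+y)$ on $[-e^{1-j},e^{1-j}]$.

All these conclusions hold together with probability at least $1-\delta$.

Now let $I\ni c$ have length $w>0$, and choose $j$ with $e^{-j}<w\le e^{1-j}$. Then $j\le\ell$, and $\ln(4e/\delta_j)\le\ln(16ej^2/\delta)\le b$. Consequently,

$$\frac1w\int_I|S|\le\sqrt{\frac m6\Big(j+\ln\frac2{\delta_j}\Big)}\le\sqrt{\frac{m(\ell+b)}6},\qquad \frac1w\int_I|R|\le\sqrt{\frac n3\ln\frac{4e}{\delta_j}}\le\sqrt{\frac{nb}3}.$$

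Add these bounds and multiply by $w/n$. □

**Coverage.** Assume the event of Lemma 2. By (1),

$$\mathrm{IQM}(\hat F)-\theta=2\int_0^1\big([\bar F]-[\hat F]\big).$$

Let $s:=\min\{q_1,Q_{1/4}(\bar F)\}$. We bound the integrand in three regions.

- For $x<s$ we have $[\bar F]=1/4$, and for $x\ge q_3$ we have $[\hat F]=3/4$. In both cases the integrand is nonpositive.
- On $[q_1,q_3)$ it is at most $|\bar F-\hat F|$.
- On $[s,q_1)$ we have $\hat F<1/4\le\bar F$, so it is at most $\bar F-1/4=(\bar F-\hat F)-(1/4-\hat F)$.

Lemma 2 with $I=[s,q_3]$ now gives $L\le\theta$.

For the other endpoint, let $t:=\max\{q_3,Q_{3/4}(\bar F)\}$. The function $[\hat F]-[\bar F]$ is nonpositive outside $[q_1,t)$. It is at most $|\bar F-\hat F|$ on $[q_1,q_3)$, and at most $(\hat F-\bar F)-(\hat F-3/4)$ on $[q_3,t)$. Lemma 2 with $I=[q_1,t]$ gives $\theta\le U$.

**Width.** Consider the expression in braces in the definition of $L$. It is nonnegative at $s=q_1$. It is at most $r(w)$ if $q_3-s\le w$, because its integral is nonnegative.

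Otherwise, write $q_3-s=w+y$ with $y>0$. Since $s+y=q_3-w\le Q_{1/4-\gamma}(\hat F)$, we have $\hat F<1/4-\gamma$ on $[s,s+y)$. The expression is then at most $(w+y)\varepsilon(w)-\gamma y\le r(w)$.

The same argument applies to $U$, because $\hat F(x)\ge3/4+\gamma$ for $x\ge q_1+w$. □

## 6 A Lower Bound for Every Confidence Interval

### 6.1 One Sequence with Two Interquartile Means

Throughout Sections 6 and 7, $N=N_n$ is any sequence of integers with $N\to\infty$ and $\ln N=o(n)$. Let $\Gamma_N:=\{0,1/N,\dots,1\}$.

**Theorem 3 (Lower Bound on the Width).** For every $\eta\in(0,1)$ there is $\gamma\in(0,1/4)$ with the following property. For all large $n$, there is one random sequence $X_1,\dots,X_n$ in $\Gamma_N$ that is adapted to two filtrations, whose targets $\theta^+$ and $\theta^-$ satisfy

$$\Pr\Big(W_\gamma(\hat F)=1/N\ \text{ and }\ \theta^--\theta^+\ge(1-\eta)\,\omega_n(1/N)\Big)\to1.$$

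Consequently, on this sequence, every interval with guaranteed coverage $1-\delta$ on $\Gamma_N$ satisfies

$$\Pr\Big(W_\gamma(\hat F)=1/N\ \text{ and }\ U-L\ge(1-\eta)\,\omega_n(1/N)\Big)\ge1-2\delta-o(1).$$

Thus, for $\delta<1/2$, no interval with guaranteed coverage satisfies (4) for all fixed $\gamma$ with a smaller constant. The constant does not depend on $\delta$.

**Remark 1.** The two filtrations contain unobserved variables. The width bound still holds if coverage is required only for samples with their own filtration.

To see this, fix either filtration and simulate the process in the following order. At step $i$, first draw $X_i$ from $F_i$. Then draw the new unobserved variables from their conditional law, using an independent uniform seed. Use one more seed for the variables present at time 0. Given all the seeds, $F_i$ is a function of $X_1,\dots,X_{i-1}$ and is the conditional CDF of $X_i$ given those samples. The weaker coverage requirement applies for each value of the seeds, and we can average over them.

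### 6.2 Proof of Theorem 3

**Main idea:** We generate blocks of samples that each have two exact descriptions. We then steer the sampling toward a point where the differences between the descriptions accumulate.

Let $K(u,v):=\min\{u,v\}-uv$. Call a jointly measurable random function $\Delta:[0,1]\to[-1,1]$ a *$(\sigma,\beta)$-bridge* if, for all $u$ and $v$,

$$\mathbb E\Delta(v)=0,\qquad\big|\mathbb E[\Delta(u)\Delta(v)]-\sigma^2K(u,v)\big|\le\sigma^2\beta^2.$$

**Lemma 3.** For every $\beta\in(0,1/100)$, there are an integer $k$, random CDFs $H^+,H^-$ supported on a fixed finite subset of $(0,1]$, and variables $Y_1,\dots,Y_k$ such that:

(a) Given $H^+$ alone, the $Y_l$ are i.i.d. with CDF $H^+$. Given $H^-$ alone, they are i.i.d. with CDF $H^-$.

(b) $|H^\pm(v)-v|\le\beta$ for all $v\in[0,1]$.

(c) $H^+-H^-$ is a $(2/\sqrt k,\beta)$-bridge.

*Proof.* See Supplementary Section 9. □

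Next we define the search. Let $\Delta_1,\dots,\Delta_J$ be independent copies of a $(\sigma,\beta)$-bridge, and set

$$g_j:=\Delta_j-\int_0^1\Delta_j,\qquad\lambda:=(1-\beta)\sqrt{\frac{24\ln N}{\sigma^2J}}.$$

Starting from $\pi_0:=1$ on $[0,1]$, define

$$\Pi_j(x):=\int_0^x\pi_j,\qquad\pi_j(x):=\pi_{j-1}(x)\Big(1+\lambda g_j\big(\Pi_{j-1}(x)\big)\Big).\tag{5}$$

We have $|g_j|\le2$ and $\int_0^1g_j=0$. So, when $\lambda<1/2$, the substitution $v=\Pi_{j-1}(x)$ shows that each $\pi_j$ is a positive probability density. Using fresh randomness, draw $T$ from $\pi_J$, and let $x_0:=\lfloor NT\rfloor/N$.

**Lemma 4.** Fix $\beta\in(0,1/100)$, $\sigma>0$ and the law of the bridge. If $N\to\infty$ and $\ln N=o(J)$, then with probability tending to 1,

$$\sum_{j=1}^J\Delta_j\big(\Pi_{j-1}(x_0)\big)\ge(1-2\beta)\,\sigma\sqrt{\frac{J\ln N}6}\tag{6}$$

and

$$\Big|\frac1J\sum_{j=1}^J\Pi_{j-1}(x_0)-\frac12\Big|\le3\beta.\tag{7}$$

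*Proof.* See Supplementary Section 10. □

**The samples.** Choose $\beta\in(0,1/100)$ with $(1-2\beta)\sqrt{1-16\beta}>1-\eta$, and set $\gamma:=\beta$. Take $k$ from Lemma 3, and let

$$J:=\Big\lfloor\frac{(1/2-8\beta)n}k\Big\rfloor,\qquad\tau:=\frac{kJ}n.$$

Draw $J$ independent copies $(H_j^+,H_j^-,Y_{j,1},\dots,Y_{j,k})$ of the variables in Lemma 3. Run the search with $\Delta_j=H_j^+-H_j^-$. The first $kJ$ samples are

$$X_{(j-1)k+l}:=\frac1N\Big\lceil N\,\Pi_{j-1}^{-1}(Y_{j,l})\Big\rceil,\qquad1\le j\le J,\quad1\le l\le k.$$

The remaining samples alternate between $x_0$ and $x_1:=x_0+1/N$.

**The filtrations.** Just before sample $l$ of block $j$, the filtration with sign $\pm$ contains:

- all variables of the first $j-1$ copies;
- the CDF $H_j^\pm$ with that sign;
- the variables $Y_{j,1},\dots,Y_{j,l-1}$.

From time $kJ$ on, both filtrations contain all the copies and $T$.

The samples are adapted to both filtrations. By Lemma 3(a), the conditional CDF of a sample in block $j$ equals $H_j^\pm(\Pi_{j-1}(x))$ at every $x\in\Gamma_N$. Each later sample has the same point mass as its conditional law under both filtrations. Write $\bar F^\pm$ for the two average conditional CDFs.

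**The quartiles.** The first $kJ$ samples contribute

$$\mu^\pm:=\frac kn\sum_{j=1}^JH_j^\pm\big(\Pi_{j-1}(x_0)\big)$$

to $\bar F^\pm(x_0)$. On the event (7), Lemma 3(b) gives $|\mu^\pm-\tau/2|\le4\beta\tau\le2\beta$. Since $\tau/2\le1/4-4\beta$, we obtain

$$\bar F^\pm(x_0-)\le\tfrac14-2\beta,\qquad\big|\bar F^\pm(x_0)-\tfrac12\big|\le2\beta+\tfrac1n,\qquad\bar F^\pm(x_1)\ge\tfrac34+2\beta.$$

By Property 2 and a union bound, $\sup_x|\hat F(x)-\bar F^+(x)|\le\beta/2$ except with probability at most $2(N+1)e^{-n\beta^2/2}$, which tends to 0. So, with probability tending to 1, each $F\in\{\hat F,\bar F^+,\bar F^-\}$ satisfies

$$F(x_0-)<\tfrac14-\beta,\qquad\big|F(x_0)-\tfrac12\big|\le3\beta,\qquad F(x_1)>\tfrac34+\beta.\tag{8}$$

Each of these CDFs is constant on $[x_0,x_1)$. Hence $W_\beta(F)=1/N$, and (1) gives

$$\mathrm{IQM}(F)=x_0+\frac2N\Big(\frac34-F(x_0)\Big).\tag{9}$$

**The separation.** By (9), and by (6) with $\sigma=2/\sqrt k$, with probability tending to 1,

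$$\theta^--\theta^+=\frac2N(\mu^+-\mu^-)\ge\frac{2k}{Nn}(1-2\beta)\frac2{\sqrt k}\sqrt{\frac{J\ln N}6}=(1-2\beta)\sqrt{2\tau}\;\omega_n(1/N).$$

Since $2\tau\to1-16\beta$, the first claim follows.

An interval is a function of the samples, so it is the same under both filtrations. With probability at least $1-2\delta$, it contains both $\theta^+$ and $\theta^-$. This proves the second claim. □

## 7 Comparison with the DKW-Based Bound

Let $e_n:=\sqrt{\ln N/(12n)}$, so that $\omega_n(1/N)=4e_n/N$.

**Corollary 1.** Fix $\eta\in(0,1)$ and let $0\le\epsilon_n\le(1-\eta)e_n$. There are adaptive samples in $\Gamma_N$ for which the lower bound defined by (2) satisfies $\Pr(\mathrm{IQM}(G_{\epsilon_n})\le\theta)\to0$.

*Proof.* Use the construction of Theorem 3 with $\eta/3$ in place of $\eta$. All statements below hold with probability tending to 1. By (9),

$$\bar F^+(x_0)-\bar F^-(x_0)\ge2(1-\eta/3)e_n.$$

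Apply Lemma 2 to the filtration with sign $-$, taking $\delta=1/\ln N$ and $I=[q_1,q_3]=[x_0,x_1]$. This gives $|\bar F^-(x_0)-\hat F(x_0)|\le(1+o(1))e_n$. Hence $\bar F^+(x_0)>\hat F(x_0)+\epsilon_n$.

Since $\epsilon_n\to0$, (8) shows that (9) also holds for $G_{\epsilon_n}$. Therefore $\mathrm{IQM}(G_{\epsilon_n})>\theta^+$. □

For fixed $\delta$, the DKW shift is $o(e_n)$. The worst-case coverage of the RLJ bound on adaptive samples therefore tends to zero, however slowly the grid grows.

A direct repair is to shift $\hat F$ in both directions by $\sqrt{\ln(2(N+1)/\delta)/(2n)}$, which is valid by Property 2 and a union bound. On the samples of Theorem 3, the resulting interval is asymptotically $\sqrt6$ times as wide as $\omega_n(1/N)$.

## 8 Discussion

Theorem 1 is exact for every sample size. It concerns intervals that are always finite, and leaves room for methods that sometimes return an infinite endpoint.

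The optimality in Theorems 2 and 3 is asymptotic and concerns the worst case. It does not imply that every valid interval must be wide on i.i.d. data. The lower-order terms in Theorem 2 are also substantial at ordinary scales: $w=10^{-3}$ and $\delta=0.05$ give $\ell\approx7.9$ and $b\approx10.9$. We have not determined the optimal width when $w$ is fixed, or when $\ln(1/w)$ is proportional to $n$.

# Supplementary Materials

## 9 Two Descriptions of One Block (Proof of Lemma 3)

**Construction.** Fix an integer $d\ge8/\beta^2$. Identify a probability vector $h=(h_1,\dots,h_d)$ on $\{1/d,2/d,\dots,1\}$ with its CDF $h(\cdot)$. Let

$$\mathcal O:=\Big\{h:\sum_ah_a=1\ \text{ and }\ |h_a-1/d|<1/d^2\text{ for all }a\Big\}.$$

Every $h\in\mathcal O$ satisfies $h_a\ge1/(2d)$ and $|h(v)-v|\le2/d\le\beta^2/4$.

Draw $H^+$ uniformly from $\mathcal O$, and then draw $Y=(Y_1,\dots,Y_k)$ i.i.d. from $H^+$. Let $\hat H$ be the vector of empirical frequencies. Given $Y$, the density of $H^+$ is proportional to the function $f$ that equals $\prod_ah_a^{k\hat H_a}$ on $\mathcal O$ and zero elsewhere.

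Propose the reflection $H^*:=2\hat H-H^+$, and accept it with probability $\min\{1,f(H^*)/f(H^+)\}$. Set $H^-:=H^*$ on acceptance and $H^-:=H^+$ otherwise. Both CDFs lie in $\mathcal O$, which proves (b).

**Symmetry.** Given $Y$, the map $h\mapsto2\hat H-h$ is an involution that preserves Lebesgue measure on the hyperplane $\sum_ah_a=1$. Accepted moves from $h$ have density proportional to $\min\{f(h),f(2\hat H-h)\}$, which this map leaves unchanged. Rejected moves have $H^+=H^-$.

Therefore $(H^+,H^-,Y)$ and $(H^-,H^+,Y)$ have the same law. This proves (a). It also shows that $\Delta:=H^+-H^-$ has mean zero.

**Acceptance probability.** Let $k\to\infty$ with $d$ fixed. Then $\hat H-H^+=O_P(k^{-1/2})$. The set $\mathcal O$ is relatively open and the law of $H^+$ does not depend on $k$, so $\Pr(H^*\in\mathcal O)\to1$.

On this event, put $z_a:=(H_a^+-\hat H_a)/\hat H_a=O_P(k^{-1/2})$. Since $\sum_a\hat H_az_a=0$,

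$$\ln\frac{f(H^*)}{f(H^+)}=k\sum_a\hat H_a\ln\frac{1-z_a}{1+z_a}=-2k\sum_a\hat H_az_a+O_P\big(k\max_a|z_a|^3\big)=O_P(k^{-1/2}).$$

So the rejection probability $p_k$ tends to zero.

**Covariance.** Let $Z(v):=\sqrt k\,(H^+(v)-\hat H(v))$. Then $\sqrt k\,\Delta/2$ equals $Z$ on acceptance and zero on rejection. Conditioning on $H^+$ gives

$$\mathbb E[Z(u)Z(v)]=\mathbb E\,K\big(H^+(u),H^+(v)\big).$$

This is within $\beta^2/2$ of $K(u,v)$, because $K$ is 1-Lipschitz in each argument.

The fourth central moment of a binomial variable gives $\mathbb EZ(v)^4\le3/16+1/(4k)\le1$. By Hölder's inequality,

$$\Big|\frac k4\,\mathbb E[\Delta(u)\Delta(v)]-K(u,v)\Big|\le\frac{\beta^2}2+\sqrt{p_k}.$$

Choosing $k$ with $\sqrt{p_k}\le\beta^2/2$ proves (c). □

## 10 Analysis of the Search (Proof of Lemma 4)

Implicit constants may depend on $\beta$ and $\sigma$. The assumptions give $\lambda\to0$ and $\sqrt J=o(\lambda J)$.

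**Covariances.** Let $\Delta$ be one copy of the bridge and let $g:=\Delta-\int_0^1\Delta$. Define

$$C_1(u,v):=\mathbb E[\Delta(u)g(v)],\qquad C_2(u,v):=\mathbb E[g(u)g(v)].$$

We have $\int_0^1K(u,v)\,dv=u(1-u)/2$ and $\iint K=1/12$. Hence

$$\Big|\sigma^{-2}C_1(u,v)-K(u,v)+\frac{u(1-u)}2\Big|\le2\beta^2,\tag{10}$$

$$\Big|\sigma^{-2}C_2(u,v)-\frac1{12}+\frac{|u-v|(1-|u-v|)}2\Big|\le4\beta^2.\tag{11}$$

**Conditioning on $T$.** Take as reference measure the product of Lebesgue measure on $[0,1]$ and the laws of the $\Delta_j$. The joint density of $(T,\Delta_1,\dots,\Delta_J)$ is $\pi_J(T)$. Since $\mathbb Eg(v)=0$ for each $v$, we can integrate out $\Delta_J,\dots,\Delta_{j+1}$ in turn. The joint density of $(T,\Delta_1,\dots,\Delta_j)$ is then $\pi_j(T)$.

Write $P_j:=\Pi_{j-1}(T)$ and $\mathcal H_j:=\sigma(T,\Delta_1,\dots,\Delta_j)$. We obtain two facts:

(A) Given $\Delta_1,\dots,\Delta_j$, the point $T$ has density $\pi_j$.

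(B) Given $\mathcal H_{j-1}$, the function $\Delta_j$ has density $1+\lambda g(P_j)$ with respect to the law of $\Delta$.

Let $u_j\in[0,1]$ be any $\mathcal H_{j-1}$-measurable points. By (B), the conditional means of $\Delta_j(u_j)$ and $g_j(u_j)$ are $\lambda C_1(u_j,P_j)$ and $\lambda C_2(u_j,P_j)$. The remainders are bounded martingale differences, so

$$\sum_j\Delta_j(u_j)=\lambda\sum_jC_1(u_j,P_j)+O_P(\sqrt J),\tag{12}$$

$$\sum_jg_j(u_j)=\lambda\sum_jC_2(u_j,P_j)+O_P(\sqrt J).\tag{13}$$

Unconditionally, the $\Delta_j$ remain i.i.d. with mean zero.

**Step 1: Rounding $T$ has little effect.** Let $P_j^0:=\Pi_{j-1}(x_0)$, which is $\mathcal H_{j-1}$-measurable. We claim that

$$\max_{j\le J}\mathbb E|P_j-P_j^0|\to0.\tag{14}$$

By (5), $\ln\pi_j(T)=\sum_{i\le j}\ln(1+\lambda g_i(P_i))$. Use (B), (11), and the expansion $(1+x)\ln(1+x)=x+x^2/2+O(|x|^3)$. The conditional mean of the $i$-th term is

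$$\frac{\lambda^2}2C_2(P_i,P_i)+O(\lambda^3)\le\frac{\lambda^2\sigma^2}{24}(1+48\beta^2)+O(\lambda^3).$$

Since $48\beta<1$, for every $j\le J$ these conditional means sum to at most

$$\big((1-\beta)^2(1+48\beta^2)+o(1)\big)\ln N\le(1-\beta+o(1))\ln N.$$

Each term is $O(\lambda)$, so the martingale remainder has variance $O(\lambda^2J)=O(\ln N)$. Chebyshev's inequality gives, uniformly in $j$,

$$\Pr\big(\pi_j(T)>N^{1-\beta/2}\big)=O(1/\ln N).$$

Fix $\zeta>0$. At most $1/\zeta$ grid cells have $\pi_j$-mass above $\zeta$, and their total length is at most $1/(\zeta N)$. By (A), the probability that $T$ lies in such a cell while $\pi_j(T)\le N^{1-\beta/2}$ is at most $N^{-\beta/2}/\zeta$.

The difference $|P_j-P_j^0|$ is at most the $\pi_{j-1}$-mass of the cell containing $T$. Therefore

$$\mathbb E|P_j-P_j^0|\le\zeta+N^{-\beta/2}/\zeta+O(1/\ln N).$$

Since $\zeta$ is arbitrary, (14) follows.

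**Step 2: The accumulated difference.** The sum $\sum_j\int_0^1\Delta_j$ is $O_P(\sqrt J)$, because its terms are i.i.d., bounded and centered. Apply (13) with $u_j=P_j^0$, and then use (11) and (14):

$$\sum_j\Delta_j(P_j^0)\ge\lambda\sigma^2J\Big(\frac1{12}-4\beta^2-o_P(1)\Big)=(1-\beta)\big(1-48\beta^2-o_P(1)\big)\,\sigma\sqrt{\frac{J\ln N}6}.$$

Since $(1-\beta)(1-48\beta^2)>1-2\beta$, this proves (6).

**Step 3: Balance.** For fixed $u$, the sum $\sum_j\Delta_j(u)$ is $O_P(\sqrt J)$, again by independence. Comparing this with (12) shows that

$$\frac1J\sum_jC_1(u,P_j)=o_P(1).\tag{15}$$

We have $K(\beta,v)\le\beta(1-v)$ and $K(1-\beta,v)\le\beta v$. So (10) gives

$$C_1(\beta,v)\le\sigma^2\beta\Big(\frac12-v+\frac{5\beta}2\Big),\qquad C_1(1-\beta,v)\le\sigma^2\beta\Big(v-\frac12+\frac{5\beta}2\Big).$$

Applying (15) with $u=\beta$ and with $u=1-\beta$ yields

$$\Big|\frac1J\sum_jP_j-\frac12\Big|\le\frac{5\beta}2+o_P(1).$$

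By (14), the same bound holds with $P_j^0$ in place of $P_j$. This proves (7). □
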